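\documentclass{article}
\usepackage{amssymb,amsmath}

\title{Submodular sparsity-inducing norms \\ through Jensen's inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\rb}{\mathbb{R}}
\newcommand{\supp}{\mathrm{Supp}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\BlackBox}{\hfill\rule{1.5ex}{1.5ex}}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\maketitle

\begin{abstract}
Structure in a sparse linear model can be encoded by a nondecreasing submodular function of the support. Bach (2010) showed that the convex envelope of such a penalty on the unit $\ell_\infty$-ball is a norm given by the Lov\'asz extension, and computed the dual norm. In this paper, we prove the whole theorem from the definitions, with one telescoping sum, one use of Jensen's inequality and one extremal choice of a set. The idea is to bound all convex minorants of the penalty \emph{before} knowing that the Lov\'asz extension is convex. This single bound yields the triangle inequality, the envelope and the dual norm. No Fenchel conjugate, minimax theorem, uncrossing argument or result on submodular polyhedra is needed.
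\end{abstract}

\section{Introduction}

Convex relaxation is a standard way of making variable selection tractable. The basic example is the $\ell_1$-norm, which is the largest convex function lying below the number of nonzero components on the unit $\ell_\infty$-ball. The main theorem of Bach~\cite[Proposition~1]{bach} carries this over to penalties $F(\supp(w))$, where $F$ is any nondecreasing submodular set-function. It gives a common origin to several structured norms, including those built from overlapping groups or from order statistics.

The proof in~\cite{bach} starts from the theory of submodular polyhedra~\cite{edmonds} and computes a Fenchel biconjugate. Later treatments cover wider classes of penalties~\cite{tu,ob,ebc}. They also proceed by conjugacy, and quote the properties of the Lov\'asz extension when they specialize to submodular functions. Here we work directly with convex minorants, and assume none of these properties. Our contributions are as follows:

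\hspace*{.25cm} $-$ We reduce the theorem to two elementary inequalities (Section~\ref{sec:norm}). The complete proof, including the restriction of the dual norm to stable inseparable sets, is in Appendix~\ref{app:proofs} and invokes no outside result.

\hspace*{.25cm} $-$ We identify the steps of earlier proofs that become unnecessary, and the classical ideas that are kept (Section~\ref{sec:links}).

\textbf{Notation.} \hspace*{.15cm}
Let $V=\{1,\dots,p\}$ and $B_\infty=[-1,1]^p$. A vector $w\in\rb^p$ has support $\supp(w)=\{j : w_j\neq 0\}$, componentwise absolute value $|w|$, and restriction $w_A$ to $A\subset V$. We use the convention $\sign(0)=1$, and write $\sign_A(w)$ for the vector with components $\sign(w_j)$ for $j\in A$ and $0$ otherwise. It belongs to $B_\infty$ and its support is exactly $A$.

\section{Review of definitions}
\label{sec:review}

We fix $F:2^V\to\rb$ with $F(\varnothing)=0$. It is \emph{nondecreasing} if $F(A)\leqslant F(B)$ whenever $A\subset B$, and \emph{submodular} if
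\[
F(A\cup B)+F(A\cap B)\leqslant F(A)+F(B)\qquad\mbox{for all } A,B\subset V .
\]

\textbf{Lov\'asz extension.} \hspace*{.15cm}
To an ordering $\sigma=(j_1,\dots,j_p)$ of $V$ we attach the sets $S_k=\{j_1,\dots,j_k\}$, with $S_0=\varnothing$, and the function
\[
\Omega_\sigma(w)=\sum_{k=1}^p \,[F(S_k)-F(S_{k-1})]\,|w_{j_k}| .
\]
We say that $\sigma$ \emph{sorts} $w$ if the numbers $t_k=|w_{j_k}|$ satisfy $t_1\geqslant\dots\geqslant t_p$. The Lov\'asz extension $f$ of $F$~\cite{lovasz,choquet} is defined by $f(|w|)=\Omega_\sigma(w)$ for such a $\sigma$, and we write $\Omega(w)=f(|w|)$. With $t_{p+1}=0$, collecting the terms in $F(S_k)$ gives
\begin{equation}
\label{eq:levels}
\Omega(w)=\sum_{k=1}^p (t_k-t_{k+1})\,F(S_k).
\end{equation}
Ties do not affect this value, since $t_k>t_{k+1}$ forces $S_k=\{j:|w_j|\geqslant t_k\}$. An ordering that sorts $w$ also sorts its multiples, so $\Omega(\lambda w)=|\lambda|\,\Omega(w)$ for all $\lambda\in\rb$.

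\textbf{Convex envelope and dual norm.} \hspace*{.15cm}
The convex envelope of a function $g$ on $B_\infty$ is the largest convex function $h$ on $B_\infty$ with $h\leqslant g$. The dual of a norm $\Omega$ is $\Omega^\ast(s)=\sup_{w\neq 0} s^\top w/\Omega(w)$.

\textbf{Stable and inseparable sets.} \hspace*{.15cm}
A set $A$ is \emph{stable} if $F(B)>F(A)$ for all $B\supsetneq A$. It is \emph{inseparable} if it has no partition into $m\geqslant 2$ nonempty sets $B_1,\dots,B_m$ with $F(A)=\sum_i F(B_i)$. We write $\mathcal{T}$ for the family of nonempty sets having both properties.

\section{Convex envelope and properties of the norm}
\label{sec:norm}

The result to be proved is the following (see Appendix~\ref{app:main} for the proof).

\begin{proposition}[Norm, envelope and dual norm; Bach~\cite{bach}]
\label{prop:main}
Let $F$ be nondecreasing and submodular, with $F(\varnothing)=0$ and $F(\{j\})>0$ for all $j\in V$. Let $\Omega(w)=f(|w|)$ and $g(w)=F(\supp(w))$. Then:

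(i) the function $\Omega$ is a norm;

(ii) the convex envelope of $g$ on $B_\infty$ equals $\Omega$;

(iii) for all $s\in\rb^p$, \ $\displaystyle \Omega^\ast(s)=\max_{\varnothing\neq A\subset V}\frac{\|s_A\|_1}{F(A)}=\max_{A\in\mathcal{T}}\frac{\|s_A\|_1}{F(A)}$.
\end{proposition}

Since a norm is continuous, (ii) also identifies the closed convex envelope. The proof rests on two lemmas, stated under the same assumptions and proved in Appendices~\ref{app:lower} and~\ref{app:upper}. The first exhibits some convex minorants of $g$, and the second bounds all of them.

\begin{lemma}[Weighted $\ell_1$ minorants]
\label{lem:lower}
For every ordering $\sigma$, the function $\Omega_\sigma$ is a seminorm, and $\Omega_\sigma\leqslant g$ on $B_\infty$.
\end{lemma}

\begin{lemma}[Bound on convex minorants]
\label{lem:upper}
If $h$ is convex and $h\leqslant g$ on $B_\infty$, then $h\leqslant\Omega$ on $B_\infty$.
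\end{lemma}

Lemma~\ref{lem:upper} does not presuppose that $\Omega$ is convex, so it can be used to prove convexity. Taking $h=\Omega_\sigma$ shows that no ordering gives a larger value than the sorting one, that is,
\begin{equation}
\label{eq:max}
\Omega=\max_\sigma\,\Omega_\sigma .
\end{equation}
Thus $\Omega$ is itself a convex minorant of $g$, and by the same lemma it is the largest. Taking $h$ linear gives the dual norm.

\section{Links with earlier proofs}
\label{sec:links}

\textbf{Proofs by conjugacy.} \hspace*{.15cm}
The argument of~\cite{bach} draws on five outside results:
\begin{itemize}
\item[(a)] Edmonds' greedy theorem~\cite{edmonds}: $f(w)=\max_{s\in\mathcal{P}}s^\top w$ for $w\in\rb_+^p$, where $\mathcal{P}=\{s\in\rb_+^p : \|s_A\|_1\leqslant F(A) \mbox{ for all } A\subset V\}$;
\item[(b)] the equivalence between minimizing a submodular function and minimizing its Lov\'asz extension on $[0,1]^p$;
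\item[(c)] the identification of the envelope with the biconjugate;
\item[(d)] strong duality, to exchange a minimum and a maximum;
\item[(e)] Edmonds' description of the facets of $\mathcal{P}$~\cite{edmonds}.
\end{itemize}
El Halabi and Cevher~\cite[Lemma~1]{tu} extend this computation, with Sion's minimax theorem in the role of (d). Obozinski and Bach~\cite[Proposition~2]{ob} give a very short conjugate computation for the homogeneous penalty $\|w\|_\infty F(\supp(w))$. It still needs (c), and it needs (a) to recognize the result as $f(|w|)$. It also concerns a different function from $g$, and for general $F$ the two envelopes differ~\cite{ebc}.

\textbf{Proofs by convex closure.} \hspace*{.15cm}
Another route expresses the envelope of $g$ through the convex closure of $F$ on $[0,1]^p$~\cite{ebc,survey}. One must then prove that this closure is $f$, which Dughmi~\cite[Theorem~3.7]{dughmi} does by uncrossing an optimal distribution, using a potential function and compactness. There are also direct proofs that $f$ is convex~\cite{alfonsi,lovasz25,alcantud}, the first two of which allow infinite ground sets. These supply the triangle inequality, and leave (ii) and (iii) to be proved.

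\textbf{Classical ingredients.} \hspace*{.15cm}
The individual computations used here have well-known sources. On indicator vectors, Lemma~\ref{lem:lower} is the feasibility of the greedy vector, due to Edmonds~\cite{edmonds} and, for convex games, Shapley~\cite{shapley}; the telescoping sum is the usual one. Lemma~\ref{lem:upper} uses a signed form of Lov\'asz's chain decomposition~\cite{lovasz}, and without signs it is the easy inequality between the convex closure and $f$~\cite{dughmi}. Finding an envelope by interpolating over a triangulation and checking the affine pieces is an established method in global optimization; the closest work in spirit is that of Tawarmalani, Richard and Xiong~\cite{trx}. Finally, the reduction to $\mathcal{T}$ amounts to the elementary half of (e), which we prove directly.

\textbf{What is saved.} \hspace*{.15cm}
The simplification lies in how these ingredients are arranged. The elementary proof of (a) checks feasibility by telescoping, and checks optimality by evaluating a linear function on the chain decomposition. We carry out the same two computations on $B_\infty$, with a convex function in place of the linear one. They then give (i) and (ii) outright, and the dual norm in a few more lines. The work that the proofs by conjugacy spend on their first prerequisite therefore already proves the envelope theorem, and (b), (c), (d) and the two conjugates are removed with nothing put in their place.

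\section{Conclusions}

We have proved Bach's theorem, under its original assumptions, from two inequalities: each ordering of the variables gives a weighted $\ell_1$-seminorm below the penalty, and each convex function below the penalty lies below $\Omega$. Submodularity is used only once, in the first of them. The second holds for every set-function with $F(\varnothing)=0$.

\appendix

\section{Proofs}
\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:lower}}
\label{app:lower}

The weights $F(S_k)-F(S_{k-1})$ are nonnegative, so $\Omega_\sigma$ is a seminorm. Let $w\in B_\infty$ and $A=\supp(w)$. For each $k$ we have
\[
[F(S_k)-F(S_{k-1})]\,|w_{j_k}|\;\leqslant\; F(A\cap S_k)-F(A\cap S_{k-1}).
\]
Indeed, if $j_k\notin A$, both sides vanish. If $j_k\in A$, this follows from $|w_{j_k}|\leqslant 1$ and from submodularity for the sets $A\cap S_k$ and $S_{k-1}$, whose union is $S_k$ and whose intersection is $A\cap S_{k-1}$. Summing over $k$ gives $\Omega_\sigma(w)\leqslant F(A)=g(w)$. \BlackBox

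\subsection{Proof of Lemma~\ref{lem:upper}}
\label{app:upper}

Let $\sigma$ sort $w\in B_\infty$, let $t_k=|w_{j_k}|$, and set $t_0=1$, $t_{p+1}=0$. The numbers $t_k-t_{k+1}$, $0\leqslant k\leqslant p$, are nonnegative with sum one, and
\[
w=\sum_{k=0}^p (t_k-t_{k+1})\,\sign_{S_k}(w),
\]
since component $j_i$ of the right-hand side is $t_i\,\sign(w_{j_i})$. Jensen's inequality, $h\leqslant g$, $F(S_0)=0$ and Eq.~(\ref{eq:levels}) give
\[
h(w)\leqslant\sum_{k=0}^p (t_k-t_{k+1})\,h\big(\sign_{S_k}(w)\big)\leqslant\sum_{k=0}^p (t_k-t_{k+1})\,F(S_k)=\Omega(w),
\]
as claimed. \BlackBox

\subsection{Proof of Proposition~\ref{prop:main}}
\label{app:main}

(i) By Lemma~\ref{lem:lower}, we may apply Lemma~\ref{lem:upper} to $h=\Omega_\sigma$ for any $\sigma$. Hence $\Omega_\sigma\leqslant\Omega$ on $B_\infty$, and on $\rb^p$ by homogeneity. Equality holds at $w$ when $\sigma$ sorts $w$, which proves Eq.~(\ref{eq:max}). As a maximum of finitely many seminorms, $\Omega$ is a seminorm. An ordering that begins with $j$ gives $\Omega(w)\geqslant F(\{j\})\,|w_j|$, so $\Omega$ is a norm.

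\medskip\noindent
(ii) The function $\Omega$ is convex by (i). It lies below $g$ on $B_\infty$ by Eq.~(\ref{eq:max}) and Lemma~\ref{lem:lower}. It is the largest such function by Lemma~\ref{lem:upper}.

\medskip\noindent
(iii) By monotonicity, $F$ is positive on nonempty sets. Let $r=\max_{A\neq\varnothing}\|s_A\|_1/F(A)$. The equality $\Omega^\ast(s)=r$ is trivial for $s=0$, so suppose that $r>0$. For $w\in B_\infty$,
\[
s^\top w\leqslant\|s_{\supp(w)}\|_1\leqslant r\,g(w).
\]
Lemma~\ref{lem:upper} for $h(w)=s^\top w/r$, together with homogeneity, gives $\Omega^\ast(s)\leqslant r$. Conversely, for $A\neq\varnothing$ and $v=\sign_A(s)$, we have $s^\top v=\|s_A\|_1$, and $\Omega(v)\leqslant F(A)$ by (ii). Thus $\Omega^\ast(s)\geqslant r$.

It remains to show, for any $s$, that the ratio $r$ is attained in $\mathcal{T}$. Among the nonempty sets that attain it, choose $A$ with $F(A)$ smallest and, subject to this, with $|A|$ largest.

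If $A$ were not stable, some $B\supsetneq A$ would have $F(B)=F(A)$. As $\|s_B\|_1\geqslant\|s_A\|_1$, the set $B$ would also attain $r$, contradicting the maximality of $|A|$.

If $A$ had a partition into $m\geqslant 2$ nonempty sets with $F(A)=\sum_i F(B_i)$, the nonnegative numbers $rF(B_i)-\|s_{B_i}\|_1$ would sum to $rF(A)-\|s_A\|_1=0$. Then $B_1$ would attain $r$ with $F(B_1)<F(A)$, contradicting the minimality of $F(A)$. Hence $A\in\mathcal{T}$. \BlackBox

\end{document}
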